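# A Sharp Threshold for Logarithmic Regret in Semi-Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown linear system with strongly convex costs can be controlled with $\widetilde O(\sqrt T)$ regret under adversarial disturbances (Simchowitz, 2020). That paper asks whether i.i.d. observation noise reduces the regret to $\mathrm{poly}(\log T)$ when an oblivious adversary is also present. For stable single-input, single-output systems, we show that the answer depends on whether the adversary's amplitude exceeds a threshold $W_\star$. The threshold is determined by the complex zeros of the moment generating function of the noise.

Above $W_\star$, every algorithm suffers polynomial regret, even against a persistently exciting controller. The exponent is $1/2$ for Gaussian noise, for random signs, and for every law whose support is a bounded interval. Below $W_\star$, a variant of online Newton step has polylogarithmic regret against every such controller. Gaussian noise has $W_\star=0$, whereas every bounded, non-degenerate noise has $W_\star>0$.

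## 1 Introduction

A learner controlling an unknown system usually has to pay for information by perturbing its inputs. Observation noise can supply this information for free, since feedback passes the noise on to the input. Lale et al. (2020) use this effect to obtain polylogarithmic regret under Gaussian noise. Under adversarial disturbances, the optimal rate is instead $\widetilde\Theta(\sqrt T)$ (Simchowitz, 2020).

Between these models lies the *semi-stochastic* regime of Simchowitz, Singh and Hazan (2020), where each disturbance is the sum of an i.i.d. term and a term chosen by an oblivious adversary. Simchowitz (2020, Section 6) asks whether non-degenerate observation noise permits polylogarithmic regret there. The obstacle is that, in closed loop, an error in the model looks like temporal correlation in the noise, and an adversary can create such correlation. We determine how large the adversary must be for the imitation to succeed.

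**Our Setting.** We consider a stable system with scalar input and output, and a state of any dimension:
$$x_{t+1}=A_\star x_t+B_\star u_t+w_t,\qquad y_t=C_\star x_t+e_t+\xi_t,\qquad x_1=0 .$$
The $\xi_t$ are i.i.d. with law $\mu$, mean zero and variance $\sigma^2>0$. The disturbances $(w_t,e_t)$ and costs $\ell_t$ are arbitrary, but fixed in advance. Let $G^{[i]}=C_\star A_\star^{i-1}B_\star$ for $i\ge1$, and let $a_t$ be the total contribution of $(w,e)$ to $y_t$. Then
$$y=y^{\rm nat}+G*u,\qquad y^{\rm nat}_t=\xi_t+a_t .$$
The adversary has *amplitude $W$* if $|a_t|\le W$ for all $t$. Random disturbances independent of $\xi$ are covered by conditioning, and count toward $W$.

The learner does not know $G$. In round $t$ it observes $y_t$, chooses $u_t$, and is then shown $\ell_t$. Its regret against a controller $\pi$ is $J_T(\mathsf{alg})-J_T(\pi)$, where $J_T=\sum_{t\le T}\ell_t(y_t,u_t)$ is evaluated on the same disturbances.

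### 1.1 Our Contributions

Let $W_\star(\mu)$ be the least amplitude of a random variable whose moment generating function vanishes wherever that of $\mu$ does.

**Theorem 3.1 (informal).** *If $W>W_\star(\mu)$, every algorithm has polynomial regret on a scalar system with a fixed quadratic cost, against a static controller that excites all frequencies. The regret is $\Omega(\sqrt T)$ for Gaussian noise, and at least $T^{1/2-o(1)}$ if the support of $\mu$ is a bounded interval.*

In these cases the exponent in Simchowitz's bound cannot be improved. Below the threshold, it drops to zero.

**Theorems 3.2 and 3.3 (informal).** *If $\mu$ is bounded and $W<W_\star(\mu)$, one algorithm has regret $\widetilde O(\min\{\sqrt T,1/\kappa(\pi)\})$ against every stable linear controller $\pi$, where $\kappa(\pi)$ measures its excitation. If $|\xi_t|\le R_\xi$ and $W\le\sigma^2/(20R_\xi)$, the algorithm need not know $\mu$.*

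Against exciting controllers, we obtain the following rates.

| Observation noise | $W_\star$ | $W<W_\star$ | $W>W_\star$ |
|---|---|---|---|
| Gaussian | $0$ | n/a | $\widetilde\Theta(\sqrt T)$ |
| Random sign, or uniform on $[-1,1]$ | $1$ | $\mathrm{poly}(\log T)$ | $\widetilde\Theta(\sqrt T)$ |
| Sum of $k$ copies of either | $1$ | $\mathrm{poly}(\log T)$ | $\widetilde\Theta(\sqrt T)$ |
| Support is a bounded interval | $>0$ | $\mathrm{poly}(\log T)$ | $T^{1/2\pm o(1)}$ |
| Any bounded law | $>0$ | $\mathrm{poly}(\log T)$ | $\widetilde\Omega(T^{1/3})$ |

The upper bounds in the last column are those of Simchowitz (2020), for smooth costs.

**Technical Contributions.** Both sides follow from one alternative. Below the threshold there is an *instrument*: a function of $\xi_t+a_t$ that has mean zero and correlates positively with $\xi_t$, whatever $a_t$ is. It acts like a random probe, at no cost. Above the threshold there is a *mask*: noise that lets the adversary simulate a dependence on $\xi_{t-1}$, which it never sees, with only a second-order error.

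### 1.2 Prior Work

To our knowledge, the best previous bound for unknown systems in the semi-stochastic regime is $\widetilde O(\sqrt T)$ (Simchowitz, Singh and Hazan, 2020; Simchowitz, 2020). The polylogarithmic bound of Lale et al. (2020) assumes i.i.d. Gaussian noise and a given convex set of exciting controllers.

Square-root lower bounds are known for LQR (Simchowitz and Foster, 2020; Cassel, Cohen and Koren, 2020), and for Gaussian problems whose optimal policy is uninformative (Ziemann and Sandberg, 2025). Liu (2026) classifies the rates on affine families of Gaussian models. Our two-point Lemma 4.1 adapts the LQR constructions, and the Gaussian case follows from it quickly. The main work in the lower bound is to reach that lemma from an arbitrary bounded noise law, using the least possible amplitude.

Identification from non-Gaussianity goes back at least to Reiersøl (1950), and Mackey, Syrgkanis and Zadik (2018) find a Gaussian barrier in treatment effect estimation. It is classical that zeros of a transform give functions with mean zero under every shift (Schwartz, 1947); Xiao et al. (2026) use this in independent component analysis. Our instrument resembles the randomness extractors of Beigi, Etesami and Gohari (2017). Our mask is a local analogue of symmetrizability for arbitrarily varying channels (Csiszár and Narayan, 1988).

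Our controller uses Simchowitz's Semi-ONS preconditioner, and his method of absorbing model error into negative regret. It also uses delayed Newton steps (Foster and Simchowitz, 2020), interleaved copies (Weinberger and Ordentlich, 2002), and constraints on predictions (Luo et al., 2016).

### 1.3 Organization and Notation

Section 2 studies the threshold, with proofs in Appendix A. Section 3 states the control results, and Sections 4 and 5 prove them.

Signals vanish at times $t\le0$, and $(\mathsf Sx)_t=x_{t-1}$. Unless otherwise marked, norms and inner products are Euclidean, taken over $1\le t\le T$ for signals. Constants $c,C>0$ may depend on $\mu$, $W$ and the parameters in Section 3.1, but not on $T$, the plant or the comparator. The notation $\widetilde O$ hides such a constant and a universal power of $\log T$. We assume that $T$ exceeds such a constant.

## 2 The Masking Threshold

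### 2.1 Definition and Examples

Write $M(z)=\mathbb E e^{z\xi}$ for $z\in\mathbb C$. Let $\mathrm{rad}(\mu)$ be half the length of the smallest interval containing the support of $\mu$.

**Definition 2.1.** The *masking threshold* $W_\star(\mu)$ is the infimum of those $W\ge0$ for which some probability measure $\nu$ on $[-W,W]$ satisfies
$$\int e^{\zeta a}\,d\nu(a)=0\quad\text{at every complex zero }\zeta\text{ of }M .$$

Multiplicities are ignored. For Gaussian noise $M$ has no zeros, so $W_\star=0$.

**Proposition 2.1.** *Let $\mu$ be bounded.*

1. *$M$ has a zero of modulus at most $4\,\mathrm{rad}(\mu)/\sigma^2$, and $\dfrac{\pi\sigma^2}{8\,\mathrm{rad}(\mu)}\le W_\star\le\mathrm{rad}(\mu)$.*
2. *If all zeros of $M$ are simple, then $W_\star=\mathrm{rad}(\mu)$.*
3. *If $\xi$ is a sum of $k$ independent signs, or of $k$ independent uniform variables on $[-1,1]$, then $W_\star=1$.*

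### 2.2 Instruments and Masks

**Lemma 2.2 (Instrument).** *If $\mu$ is bounded and $W<W_\star$, there is a continuous $f:\mathbb R\to\mathbb R$ such that, for all $|a|\le W$,*
$$\mathbb Ef(\xi+a)=0,\qquad \mathbb E\,\xi f(\xi+a)\ge1 .$$

For uniform noise and $W<1/2$, a multiple of $\sin(\pi r)$ works, because $\mathbb E\,\xi\sin(\pi(\xi+a))=\cos(\pi a)/\pi$.

In the next lemma, $x\mu$ denotes the signed measure $x\,d\mu(x)$.

**Lemma 2.3 (Mask).** *If $\mu$ is bounded and $W>W_\star$, there are a smooth probability density $\nu$ and a smooth real function $\lambda\not\equiv0$ with*
$$(x\mu)*\nu=\mu*\lambda .$$
*Moreover, the convex hull of the support of $\nu$ lies in $(-W,W)$ and contains the support of $\lambda$.*

To interpret this, suppose that $\lambda$ vanishes wherever $\nu$ does. Draw $b\sim\nu$ and put $s=\lambda(b)/\nu(b)$. The identity then reads $\mathbb E[\xi-s\mid\xi+b]=0$. Thus the adversary knows a variable $s$ with the same conditional mean as $\xi$, given the observation $\xi+b$. Section 4.4 removes the supposition.

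## 3 From the Threshold to Online Control

### 3.1 Preliminaries and Assumptions

Fix known parameters $L,\alpha>0$, $c_\star\ge2$ and $\rho_\star\in[2/3,1)$.

**Assumption 1.** Each $\ell_t$ is differentiable and $\alpha$-strongly convex, with $\|\nabla\ell_t(v)\|\le L\max\{1,\|v\|\}$.

**Assumption 2.** $|G^{[i]}|\le c_\star\rho_\star^i$ for all $i$.

**Benchmark Class.** A linear dynamic controller $\pi$, started at rest, plays $u^\pi=Q_\pi*y^{\rm nat}$, where $Q_\pi$ is its closed-loop impulse response. Let $\Pi_\star$ consist of those $\pi$ with $|Q_\pi^{[i]}|\le c_\star\rho_\star^i$ for all $i\ge0$. This contains the benchmark of Simchowitz (2020) with nominal controller zero. The *excitation* of $\pi$ at memory $h$ is
$$\kappa_h(\pi)=1\wedge\min\big\{\|Q_\pi*\Delta\|_{\ell_2}^2:\ \Delta\text{ supported on }\{1,\dots,h\},\ \|\Delta\|_{\ell_2}=1\big\}.$$
By Parseval's identity, $\kappa_h(\pi)\ge1\wedge\min_{|z|=1}|\sum_iQ_\pi^{[i]}z^i|^2$.

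### 3.2 The Lower Bound

For $|\theta|\le1/10$ and $m\in\mathbb R$, consider the plant, controller and cost
$$(A_\star,B_\star,C_\star)=(-\theta,\ \tfrac12+\theta,\ 1),\qquad \pi_\theta:\ u_t=(1-\theta/6)\,y_t,$$
$$\ell(y,u)=8y^2-8yu+3u^2-8my+6m^2 .$$
The cost is nonnegative and strongly convex, and Assumption 2 holds. Also,
$$Q_{\pi_\theta}=(1-\theta/6)\,\frac{1+\theta\mathsf S}{1-p_\theta\mathsf S},\qquad p_\theta=\tfrac12-\tfrac\theta6(\tfrac12+\theta)\in[0.49,0.51].$$
Hence $\pi_\theta\in\Pi_\star$, and $\kappa_h(\pi_\theta)\ge1/4$ for every $h$.

**Theorem 3.1 (Above the threshold).** *Let $\mu$ be Gaussian or bounded, and let $W>W_\star(\mu)$. For all large $T$ there are $\epsilon\in(0,1/10]$ and $|m|\le W$ with the following property. For every randomized algorithm, even one that knows $(\mu,W,\epsilon,m)$, there are $\theta\in\{\pm\epsilon\}$ and a deterministic adversary of amplitude $W$ such that*
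$$\mathbb P\big(J_T(\mathsf{alg})-J_T(\pi_\theta)\ge R_T\big)\ge1/3 .$$
*Here one may take:*

- *(a) $R_T=c\sqrt T$ if $\mu$ is Gaussian. This holds even for $W=CT^{-1/8}\sqrt{\log T}$.*
- *(b) $R_T=c\sqrt T/\log^2T$ if $\mu=\mu_0^{*k}$ for some $k\ge1$ and some law with $\mathrm{rad}(\mu_0)<W$.*
- *(c) $R_T=T^{1/2-o(1)}$ if the support of $\mu$ is a bounded interval.*
- *(d) $R_T=cT^{1/3}/\log^2T$ for every bounded $\mu$.*

Part (b) applies whenever $W>\mathrm{rad}(\mu)$. It covers every $W>W_\star$ for the laws in parts 2 and 3 of Proposition 2.1.

### 3.3 The Algorithm and Guarantees

Suppose $|\xi_t|\le R_\xi$. Set
$$R_{\rm nat}=1+R_\xi+W,\qquad R=\frac{c_\star}{1-\rho_\star},\qquad U=1+RR_{\rm nat},\qquad Y=R_{\rm nat}+RU .$$
Let $h=\Theta(\log T)$ be the least integer with
$$(U+Y)\sum_{i>h}c_\star^2(i+1)\rho_\star^i\le1/T. \tag{3.1}$$
Fix $W'\in(W,W_\star)$. Take $f$ from Lemma 2.2 at amplitude $W'$, rescaled so that $|f(r)|\le1$ for $|r|\le R_\xi+W'$.

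A *probe* started at time $t$ draws a random sign $\varsigma$, plays $(\varsigma,0,\dots,0)$ over $h+1$ rounds, and returns $\varsigma\cdot(y_{t+1},\dots,y_{t+h})$. Every estimate of $G$ is clipped entrywise to satisfy Assumption 2, and is zero beyond lag $h$.

> **Algorithm 1 (Semi-ONS with an instrument).**
>
> 1. **Warm-up.** Run $\lceil\log^4T\rceil$ probes, ending at time $N_0$. Let $\widehat G_0$ be their average.
> 2. **Instrument.** Put $\phi_t=0$ for $t\le N_0$. Afterwards, let $r_t=y_t-(\widehat G_0*u)_t$, and let $\phi_t$ be $f(r_t)$ clipped to $[-1,1]$.
> 3. **Estimation.** Before each epoch $(N,2N]$, for $N=N_0,2N_0,4N_0,\dots$, form
> $$\Sigma_N[k,i]=\sum_{t\le N}\phi_{t-k}u_{t-i},\qquad m_N[k]=\sum_{t\le N}\phi_{t-k}y_t\qquad(1\le k\le2h,\ 1\le i\le h).$$
> If $\sigma_{\min}(\Sigma_N)\ge N^{3/4}$, set $\widehat G=\Sigma_N^\dagger m_N$. Otherwise, begin the epoch with $\lceil\sqrt N\rceil$ probes, and let $\widehat G$ be their average.
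> 4. **Control.** Keep one pair $(\tilde z,\Lambda)$, initially $(0,I)$, for each residue modulo $h+1$. A round $t$ outside the probes uses the pair for its residue, and the features
> $$X_t=(y_t,\dots,y_{t-h},u_{t-1},\dots,u_{t-h}).$$
> Let $z_t$ be the $\Lambda$-norm projection of $\tilde z$ onto $\{z:|\langle z,X_t\rangle|\le U\}$, and play $u_t=\langle z_t,X_t\rangle$.
> 5. **Delayed update.** Write $(g^y_s,g^u_s)=\nabla\ell_s(y_s,u_s)$, and let $\widehat G_t$ be the estimate in force at a control round $t$. After round $t+h$, update that round's pair by
> $$\hat q_t=g^u_t+\sum_{i=1}^h\widehat G_t^{[i]}g^y_{t+i},\qquad\Lambda\leftarrow\Lambda+X_tX_t^\top,\qquad\tilde z\leftarrow z_t-\tfrac4\alpha\,\hat q_t\Lambda^{-1}X_t .$$

**Theorem 3.2 (Below the threshold).** *Let $\mu$ be bounded, let $W<W_\star(\mu)$, and suppose Assumptions 1 and 2 hold. With probability at least $1-1/T$, Algorithm 1 satisfies, simultaneously for all $\pi\in\Pi_\star$,*
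$$J_T(\mathsf{alg})-J_T(\pi)\le\widetilde O\big(\min\{\sqrt T,\ 1/\kappa_h(\pi)\}\big).$$

**Theorem 3.3 (Unknown noise law).** *Suppose the learner knows only that $|\xi_t|\le R_\xi$ and $\sigma\ge\sigma_0$, and that $W\le\sigma_0^2/(20R_\xi)$. Then the same guarantee holds when $f$ is learned as in Section 5.4.*

### 3.4 Discussion of Results

- **Every fixed nonzero controller is sufficiently exciting.** Fix the plant and a nonzero $\pi\in\Pi_\star$. The transform of $Q_\pi$ has some finite number $k$ of zeros on the unit circle. If $|\omega|=1$ and $\Delta$ has length $h$, taking partial sums gives $\|(1-\omega\mathsf S)\Delta\|_{\ell_2}\ge\|\Delta\|_{\ell_2}/h$. Factoring out the zeros yields $\kappa_h(\pi)\ge c_\pi(h+k)^{-2k}$, so the regret against $\pi$ is polylogarithmic.
- **The scale in Theorem 3.3 is optimal.** Sums of signs have $W_\star=\sigma^2/R_\xi$, so the constant $1/20$ cannot be raised above $1$.
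- **Stochastic process noise does not remove the lower bound.** I.i.d. mean-zero process noise only adds an independent summand to the innovations $n_t$ in Section 4. The proof therefore still applies when such noise is present with amplitude below $0.9\,(W-W_\star)$.

## 4 Proof of the Lower Bound (Theorem 3.1)

Put $v_t=u_t-y_t$ and $n=(1+\theta\mathsf S)y^{\rm nat}$. The hard instance becomes
$$y_1=n_1,\qquad y_{t+1}=\tfrac12y_t+(\tfrac12+\theta)v_t+n_{t+1}, \tag{4.1}$$
with cost $3y^2-2yv+3v^2-8my+6m^2$. If the law of $n$ does not depend on $\theta$, the learner can learn $\theta$ only by paying for $v\ne0$. We first bound the regret in that situation, and then show that the adversary can bring it about.

### 4.1 A Two-Point Bound

**Lemma 4.1.** *Fix $m_0,\mathcal I\ge1$. Let the $n_t$ in (4.1) be independent, with laws not depending on $\theta$, and suppose*
$$\mathbb En_t=m,\qquad \mathbb En_t^2\ge1/m_0,\qquad\mathbb En_t^4\le m_0,\qquad\mathrm{KL}(n_t+x\,\|\,n_t)\le\mathcal Ix^2\ \text{ for all }x .$$
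*There are $c,C>0$, depending only on $m_0$, such that the following holds when $C/T\le\epsilon^2\le c/\sqrt{\mathcal IT}$. For every algorithm, some $\theta\in\{\pm\epsilon\}$ gives*
$$\mathbb P_\theta\big(J_T(\mathsf{alg})-J_T(\pi_\theta)\ge cT\epsilon^2\big)\ge0.45 .$$

*Proof.* Let $y^0$ and $J^0$ be the output and cost under $v=0$. For any causal policy, $d=y-y^0$ satisfies $d_1=0$ and $d_{t+1}=\frac12d_t+(\frac12+\theta)v_t$. Thus $\|d_{1:T+1}\|\le1.2\|v\|$. Setting $n_{T+1}=0$, the two recursions give
$$6y^0_td_t-2y^0_tv_t=8(y^0_td_t-y^0_{t+1}d_{t+1})+4\theta y^0_tv_t+8n_{t+1}d_{t+1}.$$
Expanding the cost and summing,
$$J_T-J^0=\sum_t(3d_t^2-2d_tv_t+3v_t^2)+4\theta\langle y^0,v\rangle+8\sum_t(n_t-m)d_t-4y^0_Td_{T+1}.$$
The first sum lies between $2\|v\|^2$ and $10\|v\|^2$. Replacing $y^0$ by $y$ in the second term changes it by at most $\frac12\|v\|^2$.

The third term is a martingale. The Dubins–Savage inequality states that a martingale $Z$ started at zero, with predictable variance $\langle Z\rangle$, satisfies $\mathbb P(Z_T\ge a\langle Z\rangle_T+b)\le1/(1+ab)$ for $a,b>0$. Apply it to both signs of the third term, and apply Markov's inequality to $(y^0_T)^2$. With probability at least $0.99$, the last two terms then total at most $\frac12\|v\|^2+C_1$ in absolute value. On that event,
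$$\|v\|^2+4\theta\langle y,v\rangle-C_1\ \le\ J_T-J^0\ \le\ 11\|v\|^2+4\theta\langle y,v\rangle+C_1. \tag{4.2}$$

*The comparator.* Here $v=-\theta y/6$ and $\|y\|\ge\|n\|/2$. By Chebyshev's inequality, $\|n\|^2\ge T/(2m_0)$ with probability at least $0.99$. The right side of (4.2) then gives
$$J_T(\pi_\theta)\le J^0-\epsilon^2T/(24m_0)+C_1 .$$

*The learner.* Since $\|y^0\|\le2\|n\|$, Markov's inequality gives $64\epsilon^2\|y^0\|^2\le V:=C_2\epsilon^2T$ with probability at least $0.99$. On this event, $\|v\|^2>V$ implies
$$\|v\|^2+4\theta\langle y,v\rangle\ge\tfrac12\|v\|^2-4\epsilon\|y^0\|\|v\|\ge0 .$$
So (4.2) gives $J_T(\mathsf{alg})\ge J^0-C_1$ outside the event
$$E_\theta=\{\|v\|^2\le V,\ \theta\langle y,v\rangle<0\}.$$

Modify the learner to play $v_t=0$ from the first round in which $\sum_{s\le t}v_s^2$ would exceed $V$. The events $E_\epsilon$ and $E_{-\epsilon}$ are disjoint, and both are determined by the modified learner's seed and observations. By the chain rule, the two laws of these data have divergence at most $4\mathcal I\epsilon^2V=4C_2\mathcal IT\epsilon^4$. For small $c$, Pinsker's inequality bounds their total variation distance by $0.02$.

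Hence $\mathbb P_\theta(E_\theta)\le0.51$ for one of the signs. The four exceptional events above have total probability at most $0.04$, and $\epsilon^2T\ge C$ absorbs $2C_1$. ∎

**Corollary 4.2.** *Fix $\epsilon$ and a law for $n$ as in Lemma 4.1. Suppose that for each $\theta=\pm\epsilon$ there is a random sequence $a$, independent of $\xi$, such that:*

- *$\max_t|a_t|\le W$ with probability at least $0.95$;*
- *$(1+\theta\mathsf S)(\xi+a)$ is within total variation distance $0.05$ of that law.*

*Then Theorem 3.1 holds with $R_T=cT\epsilon^2$.*

*Proof.* Given $\theta$, the regret is a function of $n$ and the learner's seed. For one sign, the regret is therefore large and $a$ is admissible with joint probability at least $0.35$. Condition on a suitable admissible value of $a$, and take $w=0$, $e=a$. ∎

### 4.2 Gaussian Noise

Let the $n_t$ be i.i.d. $\mathcal N(0,(1+\epsilon)^2\sigma^2)$. The singular values of $1+\theta\mathsf S$ lie in $[1-\epsilon,1+\epsilon]$. Hence $(1+\theta\mathsf S)^{-1}n$ has covariance $\sigma^2I+\Sigma$, where $0\preceq\Sigma\preceq5\epsilon\sigma^2I$.

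Drawing $a\sim\mathcal N(0,\Sigma)$ reproduces the law of $n$ exactly, and $\max_t|a_t|\le C\sqrt{\epsilon\log T}$ with probability at least $0.95$. Since $\mathcal I$ is a constant, the choice $\epsilon=cT^{-1/4}$ proves (a).

### 4.3 The Forging Argument

Now let $\mu$ be bounded. The adversary must cancel the term $\theta\xi_{t-1}$ in $n_t$ without knowing it. We use the logistic density $\chi(g)=1/(4\tau\cosh^2(g/2\tau))$, with scale $\tau\le1$. Direct calculation gives
$$|\chi'|\le\chi/\tau,\qquad|\chi''|\le\chi/\tau^2,\qquad|(\log\chi)''|\le\tau^{-2},\qquad\int_{|g|>x}\chi\le2e^{-x/\tau}. \tag{4.3}$$
In particular, a shift by $x$ changes $\chi$ by a factor of at most $e^{|x|/\tau}$, and has divergence at most $x^2/\tau^2$.

**Lemma 4.3 (Forging).** *Let $\beta\le1/10$ and $|\theta|=\beta\tau$. Let $(b_t,s_t)$ be i.i.d. pairs, independent of $\xi$, with $|s_t|\le1/\beta$. Given these pairs, and independently of $\xi$, draw independent $\gamma_t$ with densities $\chi+\theta s_{t-1}\chi'$. Set*
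$$a=(1+\theta\mathsf S)^{-1}(b+\gamma),\qquad p_t=\xi_t+b_t,$$
$$\mathcal K=1+\beta^{-2}\,\mathbb E\big[\mathbb E[\xi_1-s_1\mid p_1]^2\big]+\mathbb E\big[\mathbb E[\,|s_1|\mid p_1]^2\big].$$
*If $\bar\gamma_t\sim\chi$ are i.i.d. and independent of $p$, then*
$$\mathrm{KL}\big((1+\theta\mathsf S)(\xi+a)\,\big\|\,p+\bar\gamma\big)\le C\mathcal KT\beta^4 .$$

*Proof.* The tilted densities integrate to one, and are nonnegative by (4.3). We have
$$(1+\theta\mathsf S)(\xi+a)=p+\gamma',\qquad\gamma'_t=\gamma_t+\theta\xi_{t-1}.$$
Condition on $p_{1:T}$. The triples $(\xi_t,b_t,s_t)$ remain independent across $t$, and so do the $\gamma'_t$. The density of $\gamma_1'$ is $\chi$, and that of $\gamma'_{t+1}$ is
$$k_t(g)=\mathbb E\big[\chi(g-\theta\xi_t)+\theta s_t\chi'(g-\theta\xi_t)\mid p_t\big].$$
Expand both terms around $g$. The first-order part is $-\theta\chi'(g)\,\mathbb E[\xi_t-s_t\mid p_t]$. Since $|\theta\xi_t|\le C\tau$, the bounds (4.3) give
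$$\sup_g\Big|\frac{k_t(g)}{\chi(g)}-1\Big|\le\beta\,\big|\mathbb E[\xi_t-s_t\mid p_t]\big|+C\beta^2\big(1+\mathbb E[\,|s_t|\mid p_t]\big).$$
The KL divergence is at most the chi-square divergence, so $\mathrm{KL}(k_t\|\chi)$ is at most the square of this bound. Sum over $t$, average over $p$, and apply data processing. ∎

### 4.4 Concluding the Bound

In each case we take $b=b^0+\gamma^0$. Here $|b^0|\le W_1$ for a fixed $W_1<W$, and $\gamma^0\sim\chi$ is independent of $(b^0,s)$. Set
$$\delta=(W-W_1)/3,\qquad\tau=\frac{\delta}{2\log T},\qquad\epsilon=\beta\tau .$$
The tilted densities are at most $2\chi$. So, with probability at least $1-6/T$, all $|\gamma_t|$ and $|\gamma_t^0|$ are at most $\delta$. On this event, $|a_t|\le(W-\delta)/(1-\epsilon)\le W$ for large $T$.

The sequence $p+\bar\gamma$ is i.i.d., and its law does not depend on the sign of $\theta$. It satisfies Lemma 4.1 with constant $m_0$, with $m=\mathbb Eb^0$, and with $\mathcal I=\tau^{-2}$. Lemma 4.3, Pinsker's inequality and Corollary 4.2 therefore give
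$$R_T=\frac{cT\beta^2}{\log^2T}\qquad\text{whenever}\qquad\mathcal KT\beta^4\le c\ \text{ and }\ T\beta^2\ge C\log^2T. \tag{4.4}$$

**Part (b).** Draw $b'\sim\mu_0$. Let $b^0$ be $b'$ minus the midpoint of its range, and let $s=kb'$. The variable $\xi+b'$ is a sum of $k+1$ exchangeable terms, so $\mathbb E[\xi-s\mid p]=0$. Hence $\mathcal K=O(1)$, and we take $\beta=cT^{-1/4}$.

**Part (d).** Take $\nu$ and $\lambda$ from Lemma 2.3. Because $\lambda/\nu$ may be undefined, we place $\lambda$ on a rare event. Let $H$ be Bernoulli with mean $\eta=\beta\|\lambda\|_1\le1/2$.

- If $H=0$, draw $b^0\sim\nu$ and put $s=0$.
- If $H=1$, draw $b^0\sim|\lambda|/\|\lambda\|_1$ and put $s=(1-\eta)\beta^{-1}\operatorname{sign}\lambda(b^0)$.

For every bounded measurable $F$, Lemma 2.3 gives
$$\mathbb E[sF(p)]=(1-\eta)\int F\,d(\mu*\lambda*\chi)=(1-\eta)\int F\,d\big((x\mu)*\nu*\chi\big)=\mathbb E[\xi(1-H)F(p)].$$
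Thus $\mathbb E[\xi-s\mid p]=\mathbb E[\xi H\mid p]$. Write $\varpi(p)=\mathbb P(H=1\mid p)$, which has mean $\eta$. Then
$$\mathcal K\le1+C\eta^{-2}\,\mathbb E[\varpi(p)^2]\le1+C\eta^{-1}\sup\varpi. \tag{4.5}$$
Since $\varpi\le1$, we have $\mathcal K=O(1/\beta)$, and we take $\beta=cT^{-1/3}$.

**Part (c).** By (b), we may assume $W\le\mathrm{rad}(\mu)$. Keep the construction from (d), and let $[a_-,a_+]$ be the convex hull of the support of $\nu$.

The intervals $\operatorname{supp}\mu+a_-$ and $\operatorname{supp}\mu+a_+$ overlap. The support of $\mu*\nu$ is therefore the whole interval $\mathcal J=\operatorname{supp}\mu+[a_-,a_+]$, which contains the support of $\mu*|\lambda|$. By compactness, for every $x>0$,
$$\omega(x):=\inf_{r\in\mathcal J}(\mu*\nu)([r-x,r+x])>0 .$$
Let $q_0$ and $q_1$ be the densities of $p$ given $H=0$ and $H=1$. At any point at distance $d\ge0$ from $\mathcal J$,
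$$q_1\le\chi(d),\qquad q_0\ge\omega(x)\chi(d+x)\ge\omega(x)e^{-x/\tau}\chi(d).$$
Hence $\varpi\le2\eta\,q_1/q_0\le2\eta\,T^{2x/\delta}/\omega(x)$. As $x>0$ is arbitrary, (4.5) gives $\mathcal K=T^{o(1)}$, uniformly in $\beta$. Taking $\beta=T^{-1/4-o(1)}$ in (4.4) finishes the proof. ∎

## 5 Proof of Polylogarithmic Regret (Theorems 3.2 and 3.3)

Algorithm 1 always has $|u_t|\le U$ and $|y_t|\le Y$, so its gradients are bounded. Fix $\pi\in\Pi_\star$, and write
$$\delta_t=u_t-u^\pi_t,\qquad D=\sum_{t\le T}\delta_t^2,\qquad\kappa=\kappa_h(\pi).$$
The high-probability events below do not depend on $\pi$. We will show that a large $D$ earns negative regret, while a small $D$ makes the learner's inputs nearly as exciting as those of $\pi$.

### 5.1 Bounding Regret in Terms of Error

**Lemma 5.1.** *Let $P$ be the number of rounds spent in probes. On every sample path,*
$$J_T(\mathsf{alg})-J_T(\pi)\le-\frac\alpha4D+C\Big(h^2\log T+P+\sum_{\text{control }t}\|\widehat G_t-G\|_1^2\Big).$$

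*Proof.* Set the gradients to zero after time $T$, and let $q_t=g^u_t+\sum_{i\ge1}G^{[i]}g^y_{t+i}$. Since $y-y^\pi=G*\delta$, strong convexity gives
$$J_T(\mathsf{alg})-J_T(\pi)\le\sum_tq_t\delta_t-\frac\alpha2D. \tag{5.1}$$
Probing rounds contribute at most $CP$ to the sum.

Along the learner's own trajectory, $u^\pi=Q_\pi*y-(Q_\pi*G)*u$. Truncating both filters at lag $h$ gives a vector $z_\pi$ with $\|z_\pi\|\le R+R^2$. By (3.1), $|\langle z_\pi,X_t\rangle-u^\pi_t|\le1/T$. In particular, $z_\pi$ satisfies every constraint in Step 4.

Put $\bar\delta_t=\langle z_t-z_\pi,X_t\rangle$. Let $(\tilde z^+,\Lambda^+)$ be the pair after the update for round $t$, completing any pending updates for the analysis. Projection does not increase the distance to $z_\pi$, so
$$\|\tilde z^+-z_\pi\|^2_{\Lambda^+}\le\|\tilde z-z_\pi\|^2_\Lambda+\bar\delta_t^2-\frac8\alpha\hat q_t\bar\delta_t+\frac{16}{\alpha^2}\hat q_t^2\,X_t^\top(\Lambda^+)^{-1}X_t .$$
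The $\hat q_t$ are bounded, and $X_t^\top(\Lambda^+)^{-1}X_t\le\log(\det\Lambda^+/\det\Lambda)$. Telescope within each of the $h+1$ residues, and use $|\bar\delta_t-\delta_t|\le1/T$. This yields
$$\sum_{\text{control }t}\hat q_t\delta_t\le\frac\alpha8D+Ch^2\log T .$$
Finally, $(q_t-\hat q_t)\delta_t\le\frac\alpha8\delta_t^2+C\|\widehat G_t-G\|_1^2$. Substitute these bounds into (5.1). ∎

### 5.2 Estimation in Closed Loop

**Probes.** Condition on $\xi$ and on all earlier signs. The vector returned by a probe is then bounded, and has mean $(G^{[1]},\dots,G^{[h]})$. By Azuma's inequality, with probability $1-O(T^{-2})$, every batch of $k$ probes used by the algorithm satisfies
$$\|\widehat G-G\|_1\le Ch\sqrt{\log T/k}. \tag{5.2}$$
In particular, $U\|\widehat G_0-G\|_1\le W'-W$ for large $T$.

**The instrument.** Let $\mathcal F_t$ be generated by $\xi_{1:t}$ and all the learner's signs. For $t>N_0$ we have $r_t=\xi_t+a'_t$, where
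$$a'_t=a_t+((G-\widehat G_0)*u)_t$$
is $\mathcal F_{t-1}$-measurable. After a successful warm-up, $|a'_t|\le W'$. Lemma 2.2 then implies that, with probability $1-O(T^{-2})$ and for all $t$ beyond some $N_1=\widetilde O(1)$,
$$\big|\mathbb E[\phi_t\mid\mathcal F_{t-1}]\big|\le\widetilde O(t^{-1/2}),\qquad\mathbb E[\phi_t\xi_t\mid\mathcal F_{t-1}]\ge c. \tag{5.3}$$
Here the first expectation is exactly zero; we allow an error for use in Section 5.4. From now on we use only (5.3) and the fact that $\phi_t\in[-1,1]$ is adapted.

**Lemma 5.2.** *With probability $1-O(T^{-2})$, for every epoch $N$ and every $\pi\in\Pi_\star$,*
$$\|m_N-\Sigma_NG^{[1:h]}\|\le\widetilde O(\sqrt N),\qquad\sigma_{\min}(\Sigma_N)\ge cN\sqrt\kappa-\widetilde O\big(\sqrt{N(1+D)}\big).$$

*Proof.* Define $\Gamma_N(j)=\sum_{t\le N}\phi_ty^{\rm nat}_{t+j}$ whenever $N$ and $N+j$ are at most $T$. We claim that, uniformly in $N$,
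$$\Gamma_N(0)\ge cN-\widetilde O(\sqrt N),\qquad|\Gamma_N(j)|\le\widetilde O(\sqrt N)\quad(0<|j|\le2h). \tag{5.4}$$
Split $y^{\rm nat}_{t+j}=a_{t+j}+\xi_{t+j}$. There are three kinds of sum.

- The factors $a_{t+j}$ for any $j$, and $\xi_{t+j}$ for $j<0$, are $\mathcal F_{t-1}$-measurable. This uses that the adversary is oblivious. By (5.3), the corresponding sums are martingales up to an error $\widetilde O(\sqrt N)$.
- For $j>0$, the sum $\sum_t\phi_t\xi_{t+j}$ is a martingale in the index $t+j$.
- The sum $\sum_t\phi_t\xi_t$ is a martingale plus a drift of at least $cN-\widetilde O(1)$.

All increments are bounded, so Azuma's inequality and a union bound prove (5.4).

By (3.1), the $k$th entry of $m_N-\Sigma_NG^{[1:h]}$ is $\Gamma_{N-k}(k)+O(1)$. This proves the first assertion.

For the second, define $\Sigma^\pi_N$ with $u^\pi$ in place of $u$. By Cauchy–Schwarz, each entry of $\Sigma_N-\Sigma_N^\pi$ has magnitude at most $\sqrt{ND}$. By (3.1) and (5.4),
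$$\Sigma^\pi_N[k,i]=\sum_{l=0}^hQ_\pi^{[l]}\,\Gamma_{N-k}(k-i-l)+O(1)=\Gamma_N(0)\,Q_\pi^{[k-i]}\,\mathbf 1\{0\le k-i\le h\}+\widetilde O(\sqrt N).$$
The $2h\times h$ matrix multiplying $\Gamma_N(0)$ represents convolution with the truncation of $Q_\pi$. Its least singular value is at least $\sqrt\kappa-1/T$. Since $h=O(\log T)$, the assertion follows. ∎

### 5.3 Concluding the Bound

For the epoch $(N,2N]$, let $\mathcal E_N$ be its number of probing rounds plus its share of $\sum_t\|\widehat G_t-G\|_1^2$. In either branch of Step 3, (5.2) or Lemma 5.2 gives $\|\widehat G-G\|_1\le\widetilde O(N^{-1/4})$. Thus $\mathcal E_N\le\widetilde O(\sqrt N)$. The warm-up lasts $\widetilde O(1)$ rounds, so Lemma 5.1 gives regret $\widetilde O(\sqrt T)$.

Now suppose $\kappa>0$. By Lemma 5.2, there is a time
$$N_\pi=\widetilde O\big((1+D)/\kappa+\kappa^{-2}\big)$$
such that $\sigma_{\min}(\Sigma_N)\ge\frac c2N\sqrt\kappa\ge N^{3/4}$ for all epochs with $N\ge N_\pi$. These epochs contain no probes, and satisfy $\|\widehat G-G\|_1^2\le\widetilde O(1/(N\kappa))$. Each therefore has $\mathcal E_N\le\widetilde O(1/\kappa)$.

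The earlier epochs contribute $\widetilde O(\sqrt{N_\pi})$ in total. There are $O(\log T)$ epochs, so Lemma 5.1 and the AM–GM inequality give
$$J_T(\mathsf{alg})-J_T(\pi)\le-\frac\alpha4D+\widetilde O\big(\sqrt{D/\kappa}+1/\kappa\big)\le\widetilde O(1/\kappa).$$
This proves Theorem 3.2. ∎

### 5.4 Learning the Instrument

For Theorem 3.3, it suffices to obtain (5.3) without knowing $\mu$. Put $\varrho=4R_\xi/\sigma_0^2$ and $W'=1/(4\varrho)>W$. By Proposition 2.1, $M$ has a zero in $|z|\le\varrho$.

Let $\widehat M_t(z)$ be the average of $e^{zr_s}$ over $N_0<s<t$. Choose $\varrho_t\in[\varrho,2\varrho]$ to maximize $\omega_t=\min_{|z|=\varrho_t}|\widehat M_t(z)|$. In round $t$, replace $f$ by
$$f_t(r)=\frac{c_0\,\omega_t}{2\pi i}\oint_{|z|=\varrho_t}\frac{e^{zr}}{\widehat M_t(z)}\,dz,\qquad c_0=\frac{e^{-2\varrho(R_\xi+W')}}{2\varrho}.$$
Set $f_t=0$ if the average is empty or $\omega_t=0$. The function $f_t$ is real by conjugate symmetry, and $|f_t(r)|\le1$ for $|r|\le R_\xi+W'$.

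Suppose the warm-up succeeded, and let $\psi_t(z)$ be the corresponding average of $e^{za'_s}$. We have $\mathbb E[e^{zr_s}\mid\mathcal F_{s-1}]=M(z)e^{za'_s}$. Azuma's inequality on a $1/T$-net gives, with probability $1-O(T^{-2})$ and for all $t>2N_0$,
$$\sup_{|z|\le2\varrho}\big|\widehat M_t(z)-M(z)\psi_t(z)\big|\le\widetilde O(t^{-1/2}).$$
On this disc $|za'_s|\le1/2$. Hence $\psi_t$ has modulus in $[1/2,e^{1/2}]$ and argument in $[-1/2,1/2]$.

Some fixed circle with radius in $[\varrho,2\varrho]$ avoids the zeros of $M$. Therefore $\omega_t\ge c$ for all $t$ beyond some $N_1=\widetilde O(1)$. For such $t$, the product $M\psi_t$ is also bounded away from zero on the chosen circle. Replacing $\widehat M_t$ by $M\psi_t$ thus changes $f_t$ by $\widetilde O(t^{-1/2})$ on the relevant range.

Up to that error, for $|a|\le W'$,
$$\mathbb E_\xi f_t(\xi+a)=\frac{c_0\omega_t}{2\pi i}\oint\frac{e^{za}}{\psi_t(z)}\,dz=0,$$
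$$\mathbb E_\xi\,\xi f_t(\xi+a)=\frac{c_0\omega_t}{2\pi i}\oint\frac{M'(z)}{M(z)}\frac{e^{za}}{\psi_t(z)}\,dz=c_0\omega_t\sum_\zeta\frac{e^{\zeta a}}{\psi_t(\zeta)} .$$
The last sum runs over the enclosed zeros of $M$, with multiplicity, and is nonempty. Each term has real part at least $e^{-1}\cos1>0$. This proves (5.3), and hence Theorem 3.3. ∎

## 6 Conclusion

In the semi-stochastic regime, observation noise replaces exploration when the adversary's amplitude is below $W_\star(\mu)$, and fails to do so above it. The variance of the noise does not decide the matter. Against the same small adversary, uniform noise permits polylogarithmic regret, while Gaussian noise of any variance forces regret of order $\sqrt T$.

**Future Work.** We have not treated vector inputs and outputs, unstable plants, or the critical case $W=W_\star$. The logarithmic factors and the dependence on $\kappa$ have not been optimized.

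**Open Question: Noise with Gaps.** The threshold is exact for every bounded law, but one case of the exponent is unresolved. If the support of $\mu$ has gaps, $M$ has multiple zeros, and $W_\star<W\le\mathrm{rad}(\mu)$, our general bounds only place the exponent in $[1/3,1/2]$. Can it be smaller than $1/2$?

## A Omitted Proofs from Section 2

### A.1 Proof of Proposition 2.1

Translation does not change the zeros of $M$, so in this proof we center the support of $\mu$ at the origin.

*Part 1.* Taking $\nu=\mu$ gives $W_\star\le\mathrm{rad}(\mu)$. Suppose $M$ has no zero in $|z|<r$. Then $\log M$ is analytic there, vanishes at $0$, and has real part at most $r\,\mathrm{rad}(\mu)$. Carathéodory's inequality bounds its second Taylor coefficient:
$$\sigma^2/2\le2\,\mathrm{rad}(\mu)/r .$$
So there is a zero $\zeta$ with $|\zeta|\le4\,\mathrm{rad}(\mu)/\sigma^2$. Since $\operatorname{Re}e^{\zeta a}>0$ for $|a|<\pi/(2|\zeta|)$, the lower bound on $W_\star$ follows.

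*Part 2.* By Titchmarsh (1926), the moment generating function of a compactly supported law $\nu$ has $(2\,\mathrm{rad}(\nu)/\pi+o(1))\,r$ zeros in $|z|\le r$, counted with multiplicity. (The theorem for densities extends to measures by convolving with a uniform density.) If the zeros of $M$ are simple, every $\nu$ in Definition 2.1 has at least as many zeros as $\mu$. Hence $\mathrm{rad}(\nu)\ge\mathrm{rad}(\mu)$.

*Part 3.* A single summand has the same zero set as the sum, so $W_\star\le1$. For signs, the zero $i\pi/2$ gives $W_\star\ge1$, as in part 1. For uniform variables, the zeros $i\pi j$ with $j\ne0$ force $\nu$ to be uniform modulo $2$, so again $W_\star\ge1$. ∎

### A.2 Proof of Lemma 2.2

For a zero $\zeta$ of multiplicity $k_\zeta$, define
$$f_\zeta(r)=\operatorname{Res}_{z=\zeta}\frac{e^{zr}}{M(z)} .$$
Exchanging the expectation with a small contour integral around $\zeta$ gives
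$$\mathbb Ef_\zeta(\xi+a)=\operatorname{Res}_{z=\zeta}e^{za}=0,\qquad\mathbb E\,\xi f_\zeta(\xi+a)=\operatorname{Res}_{z=\zeta}\frac{M'(z)}{M(z)}e^{za}=k_\zeta e^{\zeta a}.$$
Let $\mathcal V\subset C[-W,W]$ be the real span of the real and imaginary parts of the functions $a\mapsto e^{\zeta a}$.

Suppose $\mathcal V$ misses the open convex cone of strictly positive functions. The Hahn–Banach and Riesz theorems then give a probability measure on $[-W,W]$ that annihilates $\mathcal V$. This contradicts $W<W_\star$. So $\mathcal V$ contains a function that is at least $1$ on $[-W,W]$. The corresponding finite combination of the $\operatorname{Re}f_\zeta/k_\zeta$ and $\operatorname{Im}f_\zeta/k_\zeta$ is the required $f$. ∎

### A.3 Proof of Lemma 2.3

Take a measure as in Definition 2.1 that is supported strictly inside $(-W,W)$. Convolve it with a narrow smooth probability density to obtain $\nu$. Let $[a_-,a_+]\subset(-W,W)$ be the convex hull of the support of $\nu$, and let $\psi$ be its moment generating function. The poles of $M'/M$ are simple and $\psi$ vanishes at each, so $F=\psi M'/M$ is entire.

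We use the Paley–Wiener theorem (Hörmander, 1983, Theorem 7.3.1). An entire function equals $\int e^{za}\lambda(a)\,da$ for a smooth $\lambda$ supported in $[a_-,a_+]$ if and only if, for every $k$, its modulus is at most
$$C_k(1+|z|)^{-k}\exp\big(\max\{a_-\operatorname{Re}z,\ a_+\operatorname{Re}z\}\big). \tag{A.1}$$
The function $\psi$ obeys (A.1). We show that $F$ does too.

Since $M(0)=1$ and $|M(z)|\le e^{C|z|}$, Jensen's formula shows that $M$ has $O(r)$ zeros in $|z|\le r$. Hadamard's factorization and $M'(0)=0$ give
$$\frac{M'(z)}{M(z)}=\sum_\zeta\Big(\frac1{z-\zeta}+\frac1\zeta\Big),$$
where zeros are repeated according to multiplicity.

Fix $z_0$ and put $r=|z_0|+1$. By the pigeonhole principle, some circle about $z_0$ of radius at most $1$ stays at distance at least $c/r$ from all $O(r)$ zeros with $|\zeta|\le2r$. On that circle, these zeros contribute $O(r^2)$ to the sum. The others contribute at most $2r\sum_\zeta|\zeta|^{-2}=O(r)$. The maximum principle now gives
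$$|F(z_0)|\le C(1+|z_0|)^2\max_{|z-z_0|\le1}|\psi(z)| .$$
Thus $F$ obeys (A.1), and is the transform of a smooth $\lambda$ supported in $[a_-,a_+]$. This $\lambda$ is real because $F$ is real on $\mathbb R$, and nonzero because $M'\not\equiv0$. Finally, the identity $M'\psi=MF$ is the transform of $(x\mu)*\nu=\mu*\lambda$. ∎
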